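# Closing the Gap between SVRG and the Oracle Complexity of Finite Sums when n ≫ κ

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the minimization of a μ-strongly convex average of n convex, $L_{\max}$-smooth functions, in unrestricted dimension, with $2\le\kappa:=L_{\max}/\mu\le n$. Errors are expected function gaps relative to the initial gap. For every fixed non-integer number of passes $T/n$ and large n, the best error that a randomized algorithm can guarantee with T oracle calls is $\Theta((\kappa/n)^{\lfloor T/n\rfloor})$. When $n/\kappa$ and $\log(1/\epsilon)/\log(n/\kappa)$ both tend to infinity, the number of calls needed to reach error ε is
$$(1+o(1))\;n\,\frac{\log(1/\epsilon)}{\log(n/\kappa)} .$$
The lower bounds already hold for quadratics, and allow adaptive sampling and proximal queries. The upper bounds are attained by SVRG with last-iterate snapshots, a fixed loop length, and a step size that decreases inside each loop. If $\kappa\le n^a$ for a fixed $a<1$, this method attains the leading constant without knowing μ.

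## 1. Goal: the exact cost of empirical risk minimization

We want to compute
$$x^*=\arg\min_{x\in\mathbb R^d}\Big\{f(x):=\frac1n\sum_{i=1}^n f_i(x)\Big\},\tag{1}$$
where

- every $f_i$ is convex and $L_{\max}$-smooth;
- the average f is μ-strongly convex and L-smooth, with $L\le L_{\max}$.

A **query** names an index i and a point x. It returns $f_i(x)$, $\nabla f_i(x)$ and, on request, a proximal point of $f_i$ at x. Algorithms may be randomized and adaptive, with no restriction on memory, arithmetic or query points. The **minimax error** after at most T queries is
$$\mathcal E(T):=\sup_d\ \inf_{\text{algorithms}}\ \sup_{f_1,\dots,f_n}\ \frac{\mathbb E[f(\hat x)-f(x^*)]}{f(0)-f(x^*)},$$
where $\hat x$ is the output and $x^*\ne0$. Let $T^*(\epsilon)$ be the least T with $\mathcal E(T)\le\epsilon$.

**Theorem 1 (main result).** *Let $2\le\kappa\le n$.*

*(a) Let $T=(s+\delta)n$, where $s\ge0$ is an integer, $0<\delta<1$ and $(1-\delta)n>s+1$. Then*
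$$\frac14\Big(\frac{1-\delta}{2s+2}\Big)^{s+1}\Big(\frac{\kappa}{36n}\Big)^{s}\ \le\ \mathcal E(T)\ \le\ \Big(\frac{12000\,s}{\delta}\cdot\frac{\kappa}{n}\Big)^{s},$$
*where the right-hand side is 1 for $s=0$.*

*(b) Consider a sequence of triples $(n,\kappa,\epsilon)$ with $n/\kappa\to\infty$, and put $r:=\log(1/\epsilon)/\log(n/\kappa)$. Then*
$$T^*(\epsilon)=\begin{cases}(1+o(1))\,n\,r&\text{if } r\to\infty,\\[2pt] (1+o(1))\,n\,\lceil r_\infty\rceil&\text{if } r\to r_\infty\in(0,\infty)\setminus\mathbb N .\end{cases}$$

*The upper bounds are attained by Algorithm 1 below, which uses gradients only.*

So the order of the error depends only on the number of complete passes. With 1.99 passes, no algorithm beats what SVRG achieves with 1.01 passes by more than a constant factor. The proof is completed in Section 8.

## 2. Stochastic variance reduced gradient

SVRG [1] computes $\nabla f(w)$ at a snapshot w and then takes m steps along $\nabla f_i(x)-\nabla f_i(w)+\nabla f(w)$.

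Sebbouh, Gazagnadou, Jelassi, Bach and Gower [2] proved the complexity $O((n+\kappa)\log(1/\epsilon))$ for two variants that are close to practice. *Free-SVRG* allows any loop length, but its snapshot is an average whose weights depend on μ. *L-SVRG-D* has random loop lengths, as in [3, 4], and lowers the step size between snapshots. Its bound is of the same order as with a constant step size.

### Problem: upper and lower bounds do not meet

- **Upper bounds.** Hannah et al. [5] tune the step size using μ and contract the error by $O(\sqrt{\kappa/n})$ per loop. This gives the order $n+n\log(1/\epsilon)/\log(n/\kappa)$. Dereziński [6] obtains a local contraction of $\tilde O(\kappa/n)$ per pass using Hessian estimates.
- **Lower bounds for restricted methods.** The same order is necessary, up to a constant factor, for oblivious methods [5, 7] and under span assumptions [8]. The usual instance, with one chain per component [9], lets the error fall by about $(\kappa/n)^2$ per pass.
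- **Lower bounds for all methods.** The bound of Woodworth and Srebro [10, Theorem 8] requires $\kappa>161n$ and uses non-quadratic functions.

To our knowledge, neither the dependence on $\lfloor T/n\rfloor$ nor the leading constant in Theorem 1 was known.

### Motivations

- Find how much one pass over the data is worth to an arbitrary algorithm.
- Reach this limit with a fixed loop, no averaging and no estimate of μ.
- Prove a benefit of lowering the step size inside the loop, the idea behind L-SVRG-D.

## 3. Stochastic reformulation

We use the sampling vectors of [2]. Let $v\sim\mathcal D$ satisfy $\mathbb E[v]=\mathbf 1_n$, and put $f_v:=\frac1n\sum_i v_if_i$. Let ρ be an **expected residual** constant, meaning that for all x,
$$\mathbb E\|\nabla f_v(x)-\nabla f_v(x^*)-\nabla f(x)\|^2\le 2\rho\,(f(x)-f(x^*)).\tag{2}$$
Any expected smoothness constant $\mathcal L$ is a valid ρ, because a variance is at most a second moment. We write $\Lambda:=L+2\rho$.

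### Example: mini-batching without replacement

Let $f_v$ be the average of b distinct, uniformly chosen components. Convexity and smoothness give
$$\frac1n\sum_i\|\nabla f_i(x)-\nabla f_i(x^*)\|^2\le2L_{\max}(f(x)-f(x^*)).$$
The variance formula for sampling without replacement then gives (2) with
$$\rho(b)=\frac{n-b}{b(n-1)}L_{\max}\le \frac{L_{\max}}b .$$

## 4. Proposed algorithm: SVRG-D

> **Algorithm 1** *SVRG-D*
>
> **Parameters:** loop length m, step size α, decay times $\tau_0,\dots,\tau_{m-1}$
> **Initialization:** $w_0\in\mathbb R^d$
> **for** $s=1,2,\dots$ **do**
> &emsp; $x^0=w_{s-1}$, $\ \alpha_0=\alpha$
> &emsp; **for** $t=0,\dots,m-1$ **do**
> &emsp;&emsp; Draw $v_t\sim\mathcal D$, independently of the past
> &emsp;&emsp; $g^t=\nabla f_{v_t}(x^t)-\nabla f_{v_t}(w_{s-1})+\nabla f(w_{s-1})$
> &emsp;&emsp; $x^{t+1}=x^t-\alpha_tg^t$
> &emsp;&emsp; $\alpha_{t+1}=(1-1/\tau_t)\,\alpha_t$
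> &emsp; **end for**
> &emsp; $w_s=x^m$
> **end for**

We call a schedule **admissible** if
$$\tau_t\ge2,\qquad \tau_{t+1}\ge\tau_t-2,\qquad \tau_{m-1}\le3 .$$
Linear decay, $\tau_t=m-t+2$, is admissible. So are the two schedules that we will use:
$$\textbf{free: }\ \tau_t=2+\frac{(m-t)^2}{m},\qquad\qquad \textbf{tuned: }\ \tau_t=\min\Big\{t+1+\frac2{\mu\alpha},\ m-t+2\Big\}.$$
L-SVRG-D has a constant decay time. Here the end of the loop is known in advance, so the decay can speed up as it approaches.

### Benefits

- The last iterate is both the next snapshot and the next starting point.
- Any loop length and any sampling satisfying (2) are allowed.
- The free schedule depends on m alone.

## 5. Algorithm analysis

In this section the schedule is admissible and $\alpha\le 1/(40\Lambda)$. In particular, $\mu\alpha\le1/40$ and $\rho\alpha\le1/80$.

We use the suffix-averaging argument of Shamir and Zhang [11]. For SGD, it is known that step sizes vanishing at the horizon remove logarithms from last-iterate bounds [12, 13]. It is also known that geometric decay adapts to unknown curvature up to logarithms [14, 15].

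Fix one loop and condition on its snapshot. For the analysis only, perform one more inner step, of size $\alpha_m$. Define
$$\Delta_t=\mathbb E[f(x^t)-f(x^*)],\quad R_t=\mathbb E\|x^t-x^*\|^2,\quad A_k=\sum_{t=k}^m\alpha_t,\quad S_k=\frac1{A_k}\sum_{t=k}^m\alpha_t\Delta_t .$$

By unbiasedness, smoothness and (2),
$$\mathbb E\|g^t\|^2\le2L\Delta_t+4\rho(\Delta_t+\Delta_0)=2(\Lambda\Delta_t+2\rho\Delta_0).$$
Let $u=x^*$, or $u=x^k$ with $k\le t$. Strong convexity gives
$$\mathbb E\|x^{t+1}-u\|^2\le(1-\mu\alpha_t)\mathbb E\|x^t-u\|^2-2\alpha_t\mathbb E[f(x^t)-f(u)]+2\alpha_t^2(\Lambda\Delta_t+2\rho\Delta_0).\tag{3}$$
For $u=x^*$ this implies
$$R_{t+1}\le(1-\mu\alpha_t)R_t-\tfrac{39}{20}\alpha_t\Delta_t+4\rho\alpha_t^2\Delta_0.\tag{4}$$

**Lemma 1 (remaining step sizes).** *For $t<m$ we have $A_{t+1}\ge\alpha_t\tau_t/5$. Consequently $\sum_{t=k}^{m-1}\alpha_t^2/A_{t+1}\le5\alpha_k$.*

*Proof.* For $t=m-1$, use $1-1/\tau\ge\tau/5$ on $[2,3]$. For smaller t, backward induction gives
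$$A_{t+1}\ge\alpha_{t+1}\Big(1+\frac{\tau_{t+1}}5\Big)\ge\alpha_t\Big(1-\frac1{\tau_t}\Big)\frac{\tau_t+3}5\ge\frac{\alpha_t\tau_t}5 .$$
Hence $\alpha_t^2/A_{t+1}\le5\alpha_t/\tau_t=5(\alpha_t-\alpha_{t+1})$, and the sum telescopes. ∎

**Lemma 2 (last iterate).** *For every $k\le m$,*
$$\tfrac78\Delta_m\le S_k+10\rho\alpha_k\Delta_0 .$$

*Proof.* Fix $j<m$. Sum (3) over $t=j,\dots,m$ with $u=x^j$. Since $\alpha_t\le\alpha_j$, we obtain
$$S_j-\Delta_j\le\alpha_j(\Lambda S_j+2\rho\Delta_0).$$
By definition, $A_{j+1}(S_{j+1}-S_j)=\alpha_j(S_j-\Delta_j)$. Therefore
$$S_{j+1}\le S_j+\frac{\alpha_j^2}{A_{j+1}}(\Lambda S_j+2\rho\Delta_0).$$
Unrolling from $j=k$ and using Lemma 1 gives
$$\Delta_m=S_m\le e^{5\Lambda\alpha_k}(S_k+10\rho\alpha_k\Delta_0).$$
Finally, $e^{-5\Lambda\alpha_k}\ge7/8$. ∎

**Theorem 2 (Lyapunov convergence).** *Let $\phi_s:=\|w_s-x^*\|^2+\frac{A_0}3(f(w_s)-f(x^*))$. For every $m\ge1$, every admissible schedule and $\alpha\le1/(40\Lambda)$,*
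$$\mathbb E[\phi_s]\le\beta^s\phi_0,\qquad \beta=\frac{6+\mu A_0}{6+2\mu A_0}.$$
*For the free and linear schedules, $A_0\ge\alpha m/5$.*

*Proof.* Lemma 2 with $k=0$, together with $\alpha_m\le A_0/2$, gives
$$\sum_{t<m}\alpha_t\Delta_t=A_0S_0-\alpha_m\Delta_m\ge A_0\big(\tfrac38\Delta_m-\tfrac18\Delta_0\big).$$
Summing (4) over $t<m$ then yields
$$R_m+\tfrac{117}{160}A_0\Delta_m\le R_0+\tfrac{47}{160}A_0\Delta_0 .$$
So, conditionally on the snapshot, $\mathbb E[\phi_s]+\frac{A_0}3\Delta_m\le\phi_{s-1}$. Strong convexity gives $\mathbb E[\phi_s]\le(\frac2\mu+\frac{A_0}3)\Delta_m$. Together these give $\mathbb E[\phi_s]\le\beta\phi_{s-1}$. The last claim is Lemma 1 with $\tau_0=m+2$. ∎

As in [2], this rate never falls below 1/2. For long loops the contraction is much stronger.

**Theorem 3 (long loops).** *Let $\alpha\le1/(40\Lambda)$ and $M:=\mu\alpha m\ge2$. Then $\mathbb E[f(w_s)-f(x^*)]\le\beta^s(f(w_0)-f(x^*))$, where*
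$$\beta=24e^{-M/5}+156\,(1+2\log M)^2\frac{\rho}{\mu m}\quad\text{(free)},\qquad\qquad \beta=\frac{48}{M^2}+104\,\frac{\rho}{\mu m}\quad\text{(tuned)}.$$

*Proof.* Let $k<m$ be such that $\mu\alpha_t\tau_t\ge2$ for all $t\le k$. Put $\pi_t=\prod_{j<t}(1-\mu\alpha_j)$. For $t\le k$,
$$(1-\mu\alpha_t)\frac{8\rho\alpha_t}\mu+4\rho\alpha_t^2=\frac{8\rho\alpha_t}{\mu}\Big(1-\frac{\mu\alpha_t}2\Big)\le\frac{8\rho\alpha_{t+1}}\mu .$$
Since $R_0\le2\Delta_0/\mu$, induction in (4) gives $R_k\le(2\pi_k+8\rho\alpha_k)\Delta_0/\mu$.

Now sum (4) over $t=k,\dots,m$ and use $A_k\ge\alpha_k\tau_k/5\ge2/(5\mu)$:
$$\tfrac{39}{20}S_k\le R_k/A_k+4\rho\alpha_k\Delta_0\le(5\pi_k+24\rho\alpha_k)\Delta_0 .$$
By Lemma 2,
$$\Delta_m\le(3\pi_k+26\rho\alpha_k)\Delta_0.\tag{5}$$
It remains to choose k.

*Tuned schedule.* Put $t_0=2/(\mu\alpha)\in[80,m]$ and $k=\lfloor(m+1-t_0)/2\rfloor$. For $t\le k$ we have $\tau_t=t+t_0+1$ and $\alpha_t=2/(\mu(t+t_0))$, so this k is allowed. Since $k+t_0\ge m/2$, we have $\alpha_k\le4/(\mu m)$. Moreover,
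$$\pi_k\le\prod_{t<k}(1-2/\tau_t)\le(\alpha_k/\alpha)^2\le16/M^2 .$$

*Free schedule.* The product $\mu\alpha_t\tau_t$ is decreasing and starts above 2. Let k be the last index at which it is at least 2. Then $\tau_k\ge80$, so $k\le m-2$ and $\mu\alpha_{k+1}\tau_{k+1}<2$.

Comparison with a geometric series gives $A_{k+1}\le\alpha_{k+1}\tau_{k+1}$. Thus $\mu A_k\le2+\frac1{40}$, and
$$\pi_k\le e^{-\mu(A_0-A_k)}\le8e^{-M/5}.$$
Next, $\alpha_{k+1}\tau_{k+1}\ge\alpha_k(\tau_k-3)\ge\frac23\alpha_k\tau_k$, so $\alpha_k\le3/(\mu\tau_k)$.

To bound $\tau_k$ from below, note that $\tau_k\le2m$, which gives $\alpha_k\ge1/(\mu m)$. For $t\le k$ we have $\tau_t\ge80$, and hence $\tau_t\le2(m-t)^2/m$. Therefore
$$\log M\ge\log\frac\alpha{\alpha_k}\ge\sum_{t<k}\frac1{\tau_t}\ge\frac12\Big(\frac m{m-k+1}-1\Big).$$
It follows that
$$\tau_k\ge\frac{(m-k+1)^2}{2m}\ge\frac m{2(1+2\log M)^2},\qquad\text{so}\qquad \alpha_k\le\frac{6(1+2\log M)^2}{\mu m}.$$

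In both cases, substitute the bounds on $\pi_k$ and $\alpha_k$ into (5). ∎

## 6. Total complexity for mini-batching

One loop costs $n+2bm$ gradients. Take the free or linear schedule and $\alpha=1/(40\Lambda)$. By Theorem 2, we reach $\mathbb E[\phi_s]\le\epsilon\phi_0$ within
$$C_m(b)=(n+2bm)\Big\lceil\Big(2+\frac{1200\,(L+2\rho(b))}{\mu m}\Big)\log\frac1\epsilon\Big\rceil$$
gradients.

The constant $\mathcal L(b)=\rho(b)+\frac{n(b-1)}{b(n-1)}L$ of [2] satisfies $L+2\rho(b)\le3\mathcal L(b)$. So SVRG-D has the total complexity of Free-SVRG, up to constants, for **all** m, b and κ. It needs neither averaging nor μ.

## 7. Can any algorithm do better?

**Theorem 4 (lower bound).** *Let $n\ge2$ and $\kappa\ge2$. The following bounds hold even if all the $f_i$ are required to be μ-strongly convex quadratics.*

*(a) Suppose $\kappa\le n$. If the integers $k\ge1$ and $1\le h<n$ satisfy $T<k(n-h)$, then*
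$$\mathcal E(T)\ge\frac14\Big(\frac hn\Big)^k\Big(\frac\kappa{36n}\Big)^{k-1}.$$

*(b) For all T,*
$$\mathcal E(T)\ge\frac n{4(n+\kappa)}\exp\Big(-\frac{8T}{\sqrt{n\kappa}}\Big).$$

Part (b) is a by-product. It shows that the $\sqrt{n\kappa}$ barrier of [10] for randomized algorithms also holds for unconstrained quadratics.

The idea is to replace chains by a tree whose nodes are words in the letters $1,\dots,n$. A node can only be found by querying its letters in order. For $\kappa\le n$, the squared mass of the minimizer drops by a factor of about κ/n per level. Every sequence of queries is slow on many words.

The tree is the standard model of free projections, which independent random projections approximate in high dimension [16]. Conditioning a random matrix on adaptive matrix-vector products is also standard. It gives lower bounds for a single quadratic in [17, 18].

**Lemma 3 (adaptive products).** *Let $P_1,\dots,P_n$ be independent, uniformly distributed orthogonal projections of a given rank. Products $P_jv$ are revealed one at a time, with each pair $(j,v)$ determined by earlier products and independent coins. Let $W^{(j)}$ be the span of the vectors multiplied by $P_j$ so far and of their images.*

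*(i) Both $W^{(j)}$ and its orthogonal complement are invariant under $P_j$. Given the history, the restrictions of the $P_j$ to these complements are independent, uniformly distributed projections of known ranks.*

*(ii) If P is a uniform projection of rank $\vartheta N$ in dimension N, and $u,v$ are fixed unit vectors, then $\mathbb E\langle u,(P-\vartheta I)v\rangle^2\le1/(2N)$.*

*Proof.* (i) Invariance follows from $P_j^2=P_j=P_j^\top$. The history determines $P_j$ on $W^{(j)}$, and hence the remaining rank.

For the conditional law, use induction on the number of products. A new product only reveals $P_jv'$, where $v'$ is the component of v orthogonal to $W^{(j)}$. The new conditional law of $P_j$ is invariant under conjugation by every orthogonal map that fixes $W^{(j)}$, $v'$ and $P_jv'$ pointwise. These maps act transitively on the projections of a given rank in the new complement. The other projections are unaffected.

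(ii) The variable $\langle v,Pv\rangle$ has a beta law with mean ϑ and variance $2\vartheta(1-\vartheta)/(N+2)\le1/(2N)$. The general case follows by polarization and the triangle inequality in $L^2$. ∎

### Proof of Theorem 4

**Step 1: the instance.** By scaling, assume $\mu=n/(\kappa-1)$ and $L_{\max}=\mu+n$. Define $\theta\in(0,1)$ by
$$\theta(\mu+n-1)=(1-\theta)(\mu+1).$$
Put
$$\sigma=\sqrt{\theta(1-\theta)},\qquad a_0=\mu+(n-1)\theta+1-\theta=2(1-\theta)(\mu+1),\qquad a_1=\sigma\sqrt{n-1}.$$
Let $q\in(0,1)$ solve
$$q+\frac1q=\frac{a_0}{a_1}=2\sqrt{(1+\mu)\Big(1+\frac\mu{n-1}\Big)}.\tag{6}$$

Draw independent uniform projections $P_1,\dots,P_n$ of rank $\lfloor\theta d\rfloor$. Set $Y_i=(P_i-\theta I)/\sigma$. Then
$$\|Y_i\|\le1/\sigma,\qquad Y_i^2=I+\gamma Y_i,\qquad\text{where }\gamma=(1-2\theta)/\sigma .$$

A **word** is a finite sequence of letters from $\{1,\dots,n\}$ in which consecutive letters differ. There are $N_l=n(n-1)^{l-1}$ words of length $l\ge1$. The words $ui$ are the *children* of u. Fix a unit vector $e_\emptyset$ and define $e_{ui}=Y_ie_u$. Then
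$$P_ie_u=\theta e_u+\sigma e_{ui},\qquad P_ie_{ui}=\sigma e_u+(1-\theta)e_{ui}.\tag{7}$$

The components are
$$f_i(x)=\frac\mu2\|x\|^2+\frac n2\|P_ix\|^2-\langle c_i,x\rangle,\qquad c_i=\sqrt n\Big(\sigma e_\emptyset+\frac{a_1}q\,e_i\Big).$$
They are μ-strongly convex and $L_{\max}$-smooth. The value, the gradient and every proximal point of $f_i$ at x are determined by x, $P_ix$ and $P_ie_\emptyset$.

**Step 2: the minimizer.** Put $y_l=N_l^{-1/2}\sum_{|u|=l}e_u$. The minimizer solves $Hx^*=c$, where
$$H=\mu I+\sum_iP_i,\qquad c=\sigma\sqrt n\,e_\emptyset+\frac{a_1}q\,y_1 .$$
By (7),
$$Hy_1=\sigma\sqrt n\,e_\emptyset+a_0y_1+a_1y_2,\qquad Hy_l=a_1y_{l-1}+a_0y_l+a_1y_{l+1}\quad(l\ge2).$$
Fix integers $K>k\ge1$ and let $\bar x=\sum_{l=1}^K(-q)^{l-1}y_l$. By (6), the interior terms cancel and
$$H(\bar x-x^*)=a_1(-q)^{K-1}(q\,y_K+y_{K+1}).\tag{8}$$

**Step 3: many words are late.** Let $(j_t,x_t)$, $t=1,\dots,T$, be the queries of an algorithm, padded if necessary. Append $K+1$ cyclic passes through $1,\dots,n$, all at the output point, so that $x_t=\hat x$ for $t>T$. From now on, words have length at most $K+1$.

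Define **completion times** by $t(\emptyset)=0$ and
$$t(ui)=\min\{t>t(u):j_t=i\}.$$
The appended passes make them all finite. Let $\mathcal W$ be the set of words of length k with completion time greater than T.

The children of a word u have distinct completion times. Rank them in increasing order. The child of rank l then completes at time $t(u)+l$ or later. This gives $|\mathcal W|/N_k\ge p$, for every query sequence, in two cases.

- **If $T<k(n-h)$, we may take $p=(h/n)^k$.** The h latest children of any word have rank at least $n-h$. Choosing one of them at each level gives $h^k$ words in $\mathcal W$, and $N_k\le n^k$.
- **If $T<kn/2$, we may take $p=1/2$.** Along a uniformly random word, the ranks are independent and uniform. Their sum is symmetric about its mean, which is at least $kn/2$.

**Step 4: a word stays hidden until it is completed.** At time t, reveal $P_{j_t}x_t$, and also $P_{j_t}e_u$ for every word u with $t(uj_t)=t$. Each such $e_u$ is already known. These products determine the oracle's answer, so Lemma 3 applies. Define:

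- $V_t$, the span of the $x_{t'}$ and $P_{j_{t'}}x_{t'}$ with $t'\le t$, and of the $e_u$ with $t(u)\le t$;
- $U_t=V_{t-1}+\operatorname{span}(x_t)$;
- $W_t\subseteq V_{t-1}$, the space $W^{(j_t)}$ just before time t;
- $Z_t=U_t\cap W_t^\perp$.

All their dimensions are at most a number D that depends only on n, T and K. The spaces $U_t$, $W_t$ and $Z_t$ are known before the products at time t are revealed. Write $\Pi_U$ for the orthogonal projection onto a subspace U.

Given the past, $P_{j_t}$ is uniform on $W_t^\perp$. Its rank there, divided by $\dim W_t^\perp$, is within $(D+1)/(d-D)$ of θ. Apply Lemma 3(ii) to all pairs in an orthonormal basis of $Z_t$. This shows that
$$\mathbb E\|\Pi_{Z_t}Y_{j_t}\Pi_{Z_t}\|_F^2\to0\qquad\text{as }d\to\infty,$$
uniformly over algorithms. Since $W_t^\perp$ is invariant, $\Pi_{U_t}Y_{j_t}\Pi_{Z_t}=\Pi_{Z_t}Y_{j_t}\Pi_{Z_t}$. Hence, for every $\eta>0$, the event
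$$\|\Pi_{U_t}Y_{j_t}\Pi_{Z_t}\|\le\eta\quad\text{for all }t\le T+(K+1)n\tag{9}$$
has probability tending to one. We work on this event. The constants in $O(\eta)$ depend only on n, κ and K.

We claim that every nonempty word ω satisfies
$$\|\Pi_{U_{t(\omega)}}e_\omega\|=O(\eta).\tag{10}$$
Write $\omega=ui$ and $t=t(\omega)$. Since $e_u\in U_t=W_t\oplus Z_t$,
$$\|\Pi_{U_t}e_\omega\|\le\|Y_i\|\,\|\Pi_{W_t}e_u\|+\eta\|e_u\|,\qquad\text{and}\qquad \|e_u\|\le\sigma^{-K}.$$
If u is empty, then t is the first query of i, so $W_t=\{0\}$. Otherwise i is not queried at any time in $[t(u),t)$, because u does not end in i. Hence $W_t\subseteq U_{t(u)}$, and $\|\Pi_{W_t}e_u\|=O(\eta)$ by induction on the length. This proves (10).

We also claim that
$$\langle e_\omega,e_{\omega'}\rangle=\mathbf 1\{\omega=\omega'\}+O(\eta).\tag{11}$$
This is clear if both words are empty. If exactly one is empty, or if their last letters differ, then their completion times differ. Say $t(\omega')<t(\omega)$. Then $e_{\omega'}\in U_{t(\omega)}$, and (10) applies. In the remaining case $\omega=ui$ and $\omega'=u'i$, and
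$$\langle e_\omega,e_{\omega'}\rangle=\langle e_u,Y_i^2e_{u'}\rangle=\langle e_u,e_{u'}\rangle+\gamma\langle e_u,e_{\omega'}\rangle .$$
The last term is $O(\eta)$ by the previous case. Induction on the length proves (11).

**Step 5: the error.** Let $y=|\mathcal W|^{-1/2}\sum_{\omega\in\mathcal W}e_\omega$. By (11),
$$\|y\|=1+O(\eta),\qquad |\langle\bar x,y\rangle|\ge q^{k-1}\sqrt p-O(\eta).$$
For $\omega\in\mathcal W$ we have $\hat x\in U_{t(\omega)}$. So (10) gives
$$|\langle\hat x,y\rangle|\le O(\eta)\|\hat x\|\le O(\eta)\,(1+\|\hat x-\bar x\|).$$
For small η, it follows that $\|\hat x-\bar x\|\ge q^{k-1}\sqrt p-O(\eta)$. By (8) and (11),
$$\|\bar x-x^*\|\le(2+O(\eta))\frac{a_1q^{K-1}}\mu,\qquad\langle c,\bar x\rangle=\frac{a_1}q+O(\eta).$$
The norm of c is bounded in terms of n and κ. Recall that
$$f(\hat x)-f(x^*)\ge\tfrac\mu2\|\hat x-x^*\|^2,\qquad f(0)-f(x^*)=\tfrac12\langle c,x^*\rangle .$$

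The worst-case relative error is at least its average over the random instance. Let $d\to\infty$, then $\eta\to0$, then $K\to\infty$. Since $a_1/q\le a_0\le2(\mu+1)$, we obtain
$$\mathcal E(T)\ge\frac{\mu q}{a_1}\,p\,q^{2(k-1)}\ge\frac n{2(n+\kappa)}\,p\,q^{2(k-1)}.\tag{12}$$

For (a), we have $1+\mu\le3n/\kappa$ and $1+\mu/(n-1)\le3$. So (6) gives $q^2\ge\kappa/(36n)$. Use (12) with $p=(h/n)^k$.

For (b), equation (6) gives $\cosh(\log(1/q))\le1+\mu$, so $\log(1/q)\le\sqrt{2\mu}\le2\sqrt{n/\kappa}$. Use (12) with $k=\lfloor2T/n\rfloor+1$ and $p=1/2$. ∎

## 8. How to set the inner loop size and the mini-batch size?

Write $\ell=\log(n/\kappa)$. The inner loop should cost a small fraction of a pass.

**Corollary 1.** *Let $\ell\to\infty$, and let $\delta\to0$ with $\log(1/\delta)=o(\ell)$. Run Algorithm 1 with the free schedule, mini-batches of size b drawn without replacement, and*
$$1\le b\le\frac{\delta n\mu}{400\,L\,\ell},\qquad m=\Big\lceil\frac{\delta n}b\Big\rceil,\qquad\alpha=\frac1{40(L+2L_{\max}/b)} .$$
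*Then each loop costs $(1+o(1))n$ gradients and multiplies the expected gap by at most $(\kappa/n)^{1-o(1)}$.*

*Proof.* Eventually $\delta n\le bm\le2\delta n$, which gives the cost. Use $\rho=L_{\max}/b$. For large ℓ,
$$5\ell\le\frac1{80}\min\Big\{\frac{\mu m}L,\frac{bm}{2\kappa}\Big\}\le M\le\frac n\kappa .$$
Theorem 3 then gives $\beta\le\big(24+156(1+2\ell)^2/\delta\big)e^{-\ell}=e^{-(1-o(1))\ell}$. ∎

- The choice $b=1$ is eventually allowed, since $L/\mu\le\kappa$. One may always take $\delta=1/\ell$.
- Suppose $\ell/\log\log n\to\infty$, which includes $\kappa\le n^a$ for fixed $a<1$. Then $b=1$, $m=\lceil n/\log n\rceil$ and $\alpha=1/(120L_{\max})$ qualify. **None of these depends on μ.**
- For $n\ge3\kappa$, the bound of [2] selects $b=1$. For SVRG-D, **every b in the range of Corollary 1 is optimal to first order** in the regimes of Theorem 1(b). The largest such b needs only $O((L/\mu)\,\ell)$ sequential steps per loop.

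### Proof of Theorem 1

*(a), lower bound.* Put $k=s+1$, $z=(1-\delta)n/k>1$ and $h=\lceil z\rceil-1$. Then $z/2\le h<z$, so $T<k(n-h)$. Apply Theorem 4(a).

*(a), upper bound.* If the claimed bound is at least 1, return $w_0=0$. Otherwise, run s loops from $w_0=0$ with the tuned schedule and
$$b=1,\qquad\alpha=\frac1{120L_{\max}},\qquad m=\Big\lfloor\frac{\delta n}{2s}\Big\rfloor\ge\frac{\delta n}{4s}\ge240\kappa .$$
The cost is $s(n+2m)\le T$. Here $M=m/(120\kappa)\ge2$, so Theorem 3 gives
$$\beta\le\frac{24}M+\frac{104\kappa}m\le\frac{3000\kappa}m\le\frac{12000\,s\kappa}{\delta n}.$$

*(b), upper bound.* By Corollary 1, $\lceil(1+o(1))r\rceil$ loops of cost $(1+o(1))n$ suffice.

*(b), lower bound.* Put $h=\lceil n/\ell\rceil=o(n)$ and $\chi=\log(36\ell)/\ell=o(1)$. For $T<k(n-h)$, Theorem 4(a) gives
$$\mathcal E(T)\ge\exp\big(-\ell\,(k-1+k\chi)\big).$$
This exceeds $\epsilon=e^{-\ell r}$ whenever $k<(r+1)/(1+\chi)$. So $T^*(\epsilon)\ge k(n-h)$ for the largest such integer k. That integer is $(1-o(1))r$ when $r\to\infty$. It is eventually $\lceil r_\infty\rceil$ when r has a non-integer limit $r_\infty$. ∎

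## 9. Is the decrease needed?

With a constant step size, the same method can reach the contraction of Corollary 1 only if the step size is tuned to κ.

**Proposition 1.** *Let $\kappa\ge2$, with $n/\kappa$ an integer. On $\mathbb R$, let $f_i(x)=L_{\max}x^2/2$ for $n/\kappa$ indices, and $f_i=0$ for the others. Run Algorithm 1 with $b=1$, $m\ge2$ and a constant step size $\alpha_t=\alpha\le1/L_{\max}$. Then each loop multiplies the expected gap by at least*
$$\max\big\{(1-\alpha\mu)^{2m},\ \alpha L_{\max}/32\big\}.$$

*Proof.* By homogeneity, take the snapshot equal to 1. Put $\lambda=1-\alpha\mu$. Then $\mathbb E x^t=\lambda^t$ and
$$\mathbb E(x^{t+1})^2=\lambda^2\,\mathbb E(x^t)^2+\alpha^2\mu(L_{\max}-\mu)\,\mathbb E(x^t-1)^2 .$$
By Jensen's inequality,
$$\mathbb E(x^m)^2\ge\lambda^{2m}+\frac{\alpha^2\mu L_{\max}}2\sum_{t<m}\lambda^{2(m-1-t)}(1-\lambda^t)^2 .$$
Let $l=\lfloor m/2\rfloor$. If $\lambda^{m-l}\ge1/2$, the first term is at least $1/16$. Otherwise $\lambda^{2l}\le\lambda^{m-l}<1/2$, and the last l terms of the sum add up to at least
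$$\frac{1-\lambda^{2l}}{4(1-\lambda^2)}\ge\frac1{16\alpha\mu}.\qquad∎$$

Thus, as $n/\kappa\to\infty$, a contraction of $(\kappa/n)^{1-o(1)}$ with $m\le n$ forces $\alpha L_{\max}=(\kappa/n)^{1+o(1)}$. One constant step size can serve at most one exponent a in $\kappa=n^a$. The free schedule serves every $a\in(0,1)$.

## 10. Limitations

- The lower bound uses high dimension and components of high rank. Linear models may be easier.
- The leading constant is determined only as $n/\kappa\to\infty$, and Theorem 1(b) excludes integer limits of r. For $\kappa\gg n$, our guarantee for SVRG-D is the unaccelerated one.
- The numerical constants, including the 40 in the step size, are not optimized. We report no experiments.
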